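# Sharp Strict Complementarity Conditions for the Primal-Dual Active Set Method in Sparsity Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least squares problems with an $\ell^p$ penalty, $0\le p<1$, and a coercive Gram operator are studied in $\ell^2$. Let $\rho<1$ bound the spectral norm of the off-diagonal part of the normalized Gram operator. For $p=0$ we determine, up to its boundary, the range of strict complementarity margins which guarantees that the primal-dual active set method reaches the global minimizer from every starting point. In this range the number of steps is at most logarithmic in the initial error, independently of the dimension. The margins known to imply uniqueness guarantee convergence if and only if $\rho\le 1/2$. For $0\le p<1$ and $\rho<1-p/2$ we find an optimal margin under which the complementarity system characterizes the global minimizer. The same margin gives finite termination if $\rho$ bounds the row sum norm.

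**Keywords** $\ell^p$ optimization, strict complementarity, primal-dual active set method, finite termination, Lyapunov functional.

## 1 Introduction

Our subject is the problem

$$\min_{x\in\ell^2}\ \frac12|Ax-b|_2^2+\beta\sum_i|x_i|^p,\qquad 0\le p<1. \tag{1.1}$$

Here $\beta>0$, $b\in\ell^2$ and $A\in\mathcal L(\ell^2)$, and for $p=0$ the sum counts the nonzero entries. We assume that $A^*A$ is coercive, possibly after a quadratic Tikhonov term has been absorbed into $A$. The space $\ell^2$ may be replaced by $\mathbb R^N$ throughout. With $\Lambda$ the diagonal part of $A^*A$, we set

$$E=I-\Lambda^{-1/2}A^*A\,\Lambda^{-1/2},$$

and write $\|E\|_2$ for its spectral norm and $\|E\|_\infty$ for its row sum norm.

Ito and Kunisch [IK] proved that every global minimizer of (1.1) solves a complementarity system, and for $p=0$ they derived from it a primal-dual active set method. If $\Lambda=I$, which can be arranged by scaling, one step solves the least squares problem on the set where $|x_i+\lambda_i|>\sqrt{2\beta}$, with $\lambda=A^*(b-Ax)$. Their convergence result [IK, Proposition 5.1] assumes diagonal dominance, $\|E\|_\infty\le\rho<1$. It also assumes a solution with $|\bar x_i|\ge(1+\delta)\sqrt{2\beta}$ on its support and $|\bar\lambda_i|\le(1-\delta)\sqrt{2\beta}$ elsewhere, where

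$$\delta>\frac{\rho}{1-\rho}\Big(1+\frac{2\rho\tilde M}{\sqrt{2\beta}}\Big) \tag{1.2}$$

and $\tilde M$ bounds the iterates. (We give the inequality in the direction used in their proof.) This condition deteriorates as the data grow. Finite termination is asserted there only in finite dimensions, without a rate.

Our main aim is to replace (1.2) by the exact condition. We assume only $\|E\|_2\le\rho<1$ and allow two margins $s,t\in(0,1)$:

$$|\bar x_i|\ge\frac{\sqrt{2\beta}}{1-s}\ \text{ if }\bar x_i\ne0,\qquad |\bar\lambda_i|\le(1-t)\sqrt{2\beta}\ \text{ if }\bar x_i=0. \tag{1.3}$$

We prove that the method reaches $\bar x$ from every starting point, in logarithmically many steps, provided that

$$s>\rho,\qquad t>\rho,\qquad \frac{\rho^2-\sqrt{(1-\rho^2)(s^2-\rho^2)}}{s}+\frac{\rho^2}{2t^2}<1. \tag{1.4}$$

If one of these inequalities is strictly reversed, there is a problem on which the method fails, even with the initialization of [IK]. For $\delta\in(0,1)$ this replaces (1.2) by the optimal bound $\delta>\rho/(1-\rho)$, with the spectral norm in place of the row sum norm.

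Several earlier results bear on this question. The first two inequalities in (1.4) are the conditions under which Olsson, Carlsson, Andersson and Larsson [OCAL, Theorem 3.5] separate the stationary points of a relaxation of the $\ell^0$ problem; see also [CGO]. Those results concern uniqueness and do not treat the active set iteration. Ghilli and Kunisch [GK] extended the method to $p\in(0,1]$ and proved convergence under diagonal dominance. Jiao, Jin and Lu [JJL] gave a two-dimensional example in which the method cycles. They obtained recovery of sparse signals by adding continuation in $\beta$, and [HJJ] treats further penalties in this way. The related methods of [F, HJLL] prescribe the size of the support, and the Newton method of [ZPX] uses a line search. These modified methods also apply to underdetermined systems, which we do not cover. For $p=0$ we keep the original iteration and a fixed $\beta$.

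The convergence proof uses storage functions in the sense of Willems [W], together with quadratic inequalities between consecutive iterates, as in [LRP]. The counterexamples are built by fitting an operator to prescribed iterates, an idea from performance estimation [THG].

Section 2 gives a converse to the necessary optimality condition of [IK] for $0\le p<1$. Section 3 contains the convergence theorem for $p=0$, the proof that it is sharp, and convergence results for general $p$. Section 4 collects examples.

## 2 Sufficient Optimality

In the variable $\Lambda^{1/2}x$, again called $x$, problem (1.1) becomes, up to a constant,

$$\min\ J(x)=\frac12(Qx,x)-(f,x)+\sum_i\beta_i|x_i|^p,\qquad Q=I-E, \tag{2.1}$$

with $f=\Lambda^{-1/2}A^*b$ and $\beta_i=\beta\Lambda_i^{-p/2}$. The operator $E$ is self-adjoint with zero diagonal, and the $\beta_i$ are bounded above and away from zero. We work with (2.1) from now on. Put

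$$\xi_i=(2\beta_i(1-p))^{\frac1{2-p}},\qquad \mu_i=\frac{2-p}{2(1-p)}\,\xi_i,\qquad g_i(x)=\frac{\beta_i\,p\,x}{\max(\xi_i,|x|)^{2-p}}.$$

We have $g_i'\ge-p/2$ almost everywhere. Hence $x\mapsto x+g_i(x)$ has an odd increasing inverse $R_i$ with Lipschitz constant $L_p=2/(2-p)$, and $R_i(\mu_i)=\xi_i$. For $p=0$ the map $R_i$ is the identity and $\xi_i=\mu_i=\sqrt{2\beta}$.

We use two facts from [IK]. A global minimizer exists [IK, Theorems 2.1 and 2.4]. Every global minimizer solves the complementarity system

$$\begin{cases}Qx+\lambda=f,\qquad z=x+\lambda,\\ \text{for each } i:\quad x_i=0,\ |z_i|\le\mu_i\quad\text{or}\quad x_i=R_i(z_i),\ |z_i|\ge\mu_i\end{cases} \tag{2.2}$$

[IK, Theorems 2.2 and 2.5, Corollary 2.1]. The first line gives $z=f+Ex$.

For a solution $(\bar x,\bar\lambda)$ of (2.2) let $\bar z=\bar x+\bar\lambda$. The inactive set $\bar{\mathcal I}=\{i:\bar x_i\neq0\}$ is finite, and its complement $\bar{\mathcal A}$ is the active set. We say that the solution has *margin* $\sigma\in(0,1-\frac p2]$ if

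$$|\bar z_i|\ge\mu_i+\sigma|\bar x_i|\ \text{ on }\bar{\mathcal I},\qquad |\bar z_i|\le\mu_i-\sigma\xi_i\ \text{ on }\bar{\mathcal A}. \tag{2.3}$$

For $p=0$, condition (1.3) implies (2.3) with $\sigma=\min(s,t)$. The next two statements extend the argument of [OCAL] from $p=0$ to $0\le p<1$.

**Lemma 2.1.** *Let (2.3) hold, and let $(x,z)\in\mathbb R^2$ satisfy one of the two alternatives in (2.2) for the index $i$. Then*

$$(z-\bar z_i)(x-\bar x_i)\ge0\qquad\text{and}\qquad\sigma|x-\bar x_i|\le|z-\bar z_i|.$$

*Proof.* The admissible pairs form a monotone graph, which gives the first inequality. The second is trivial if $x=\bar x_i=0$, and it follows from $\sigma L_p\le1$ if both are nonzero. If $x=0\ne\bar x_i$, then $|z-\bar z_i|\ge|\bar z_i|-\mu_i\ge\sigma|\bar x_i|$. If $x\neq0=\bar x_i$, then $|x|\le\xi_i+L_p(|z|-\mu_i)$, so that $\sigma|x|\le\sigma\xi_i+|z|-\mu_i\le|z|-|\bar z_i|$. □

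**Theorem 2.1.** *Let $0\le p<1$ and $(Ex,x)\le\rho|x|_2^2$ for all $x$. If (2.2) has a solution $(\bar x,\bar\lambda)$ with margin $\sigma\in(\rho,1-\frac p2]$, then it has no other solution, and $\bar x$ is the unique global minimizer of (2.1).*

*Proof.* For any solution $(x,\lambda)$ we have $z-\bar z=E(x-\bar x)$. Lemma 2.1 gives

$$\sigma|x-\bar x|_2^2\le(z-\bar z,x-\bar x)\le\rho|x-\bar x|_2^2,$$

so $x=\bar x$. Since a global minimizer exists and each one solves (2.2), the claim follows. □

## 3 Primal-Dual Active Set Method

For $p=0$ the following algorithm is that of [IK]. For $p>0$ it is a version of the method of [GK], with the singularity in the multiplier equation cut off at $\xi_i$.

**Primal-Dual Active Set Method**

1. Choose $x^0,\lambda^0\in\ell^2$ and set $n=0$.
2. With $z^n=x^n+\lambda^n$, let $\mathcal I^n=\{i:|z_i^n|>\mu_i\}$, and let $\mathcal A^n$ be its complement.
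3. Determine $(x^{n+1},\lambda^{n+1})$ from
$$Qx^{n+1}+\lambda^{n+1}=f,\qquad\lambda^{n+1}_i=g_i(x_i^{n+1})\ \text{ on }\mathcal I^n,\qquad x^{n+1}_i=0\ \text{ on }\mathcal A^n. \tag{3.1}$$
4. Increase $n$ by one and go to Step 2.

The sets $\mathcal I^n$ are finite. If $\|E\|_2<1-\frac p2$, then (3.1) is the optimality system of a strongly convex problem on $\mathcal I^n$ and has exactly one solution. Consequently, if $(\bar x,\bar\lambda)$ has a positive margin and $\mathcal I^n=\bar{\mathcal I}$, all later iterates equal $(\bar x,\bar\lambda)$. We write

$$e^n=x^n-\bar x,\qquad w^n=z^n-\bar z,$$

so that $w^n=Ee^n$ for $n\ge1$.

### 3.1 Convergence: Case $p=0$

For $r\ge\rho$ define

$$\theta_0(r)=\frac{\rho^2}{r}-\sqrt{(1-\rho^2)\Big(1-\frac{\rho^2}{r^2}\Big)},\qquad\theta_1(r)=1-\frac{\rho^2}{2r^2}.$$

The function $\theta_0$ decreases strictly from $\theta_0(\rho)=\rho$, and $\theta_1$ increases strictly from $\theta_1(\rho)=\frac12$. The last inequality in (1.4) reads $\theta_0(s)<\theta_1(t)$.

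**Theorem 3.1.** *Let $p=0$, and let $\rho,s,t\in(0,1)$ satisfy (1.4). There is a constant $C=C(\rho,s,t)$ with the following property. If $\|E\|_2\le\rho$ and a solution $(\bar x,\bar\lambda)$ of (2.2) satisfies (1.3), then $\bar x$ is the unique global minimizer, and for every initialization*

$$(x^n,\lambda^n)=(\bar x,\bar\lambda)\qquad\text{for all}\quad n\ge C\log\Big(2+\frac{|z^0-\bar z|_2}{\sqrt{2\beta}}\Big).$$

The proof constructs a Lyapunov functional one coordinate at a time. By scaling and by changing signs of coordinates we may assume $2\beta=1$ and $\bar z_i\ge0$ for all $i$. Since (1.4) is an open condition, we may also increase $\rho$ slightly and assume

$$\|E\|_2^2\le\rho^2-\varepsilon, \tag{3.2}$$

where the new $\rho$ and $\varepsilon>0$ depend only on the original triple. Set

$$\theta=\min(\rho,\theta_1(t)),\qquad\omega=\frac{1-\theta}{\theta},\qquad\kappa=1-\rho^2.$$

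Then $0<\theta\le\rho$ and $\theta\ge\theta_0(s)$.

Fix an index $i$. If $i\in\bar{\mathcal I}$, write $(\bar x_i,\bar\lambda_i)=(c,0)$ with $c\ge1/(1-s)$. If $i\in\bar{\mathcal A}$, write $(\bar x_i,\bar\lambda_i)=(0,a)$ with $0\le a\le1-t$. For real $x,\lambda$ put

$$\varphi(x,\lambda)=\rho^2(x-\bar x_i)^2-(x+\lambda-\bar z_i)^2,$$

$$G(x,\lambda)=(1-\theta)\big(\varphi(x,0)+\varphi(0,\lambda)\big)+\theta\big(\rho^2x^2-(\lambda-x)^2\big).$$

Lemma 2.1 shows that

$$\varphi(x,0)\le0\ \text{ for }x\ge1,\qquad\varphi(0,\lambda)\le0\ \text{ for }0\le\lambda\le1. \tag{3.3}$$

These inequalities control a coordinate which stays inactive or stays active. The next lemma controls one which alternates.

**Lemma 3.1.** *If $i\in\bar{\mathcal I}$, then $G(1,\lambda)\le0$ for all $\lambda$. If $i\in\bar{\mathcal A}$, then $G(x,\lambda)\le0$ for $0\le x\le1\le\lambda$.*

*Proof.* Let $i\in\bar{\mathcal I}$ and $r=1-1/c\in[s,1)$. Since $(1-\theta)(\lambda-c)^2+\theta(\lambda-1)^2\ge\theta(1-\theta)(c-1)^2$, we have

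$$\begin{aligned}G(1,\lambda)&\le(1-\theta)\big(\rho^2c^2-\kappa(c-1)^2\big)+\theta\rho^2-\theta(1-\theta)(c-1)^2\\&=c^2\big[(\theta r-\rho^2)^2-\kappa(r^2-\rho^2)\big].\end{aligned}$$

From $\theta\ge\theta_0(s)\ge\theta_0(r)$ we get $\theta r-\rho^2\ge-\sqrt{\kappa(r^2-\rho^2)}$. On the other hand

$$\theta r-\rho^2\le\rho(r-\rho)\le\sqrt{\kappa(r^2-\rho^2)},$$

because $r-\rho\le\kappa$ and $\rho^2\le r+\rho$. Thus the bracket is nonpositive.

Now let $i\in\bar{\mathcal A}$. Then

$$G(x,\lambda)=\rho^2x^2-(1-\theta)\big((x-a)^2+(\lambda-a)^2\big)-\theta(\lambda-x)^2$$

is nonincreasing in $\lambda\ge1$, so we may take $\lambda=1$. With $y=1-x\in[0,1]$ and $\tau=1-a\ge t>\rho$,

$$\begin{aligned}G(x,1)&=\rho^2(1-y)^2-(1-\theta)\big((\tau-y)^2+\tau^2\big)-\theta y^2\\&=\rho^2(1-y)^2-y^2-2(1-\theta)\tau(\tau-y).\end{aligned}$$

If $y\ge\tau$, the first expression is at most $\rho^2-\tau^2\le0$. If $y\le\tau$ and $\tau\ge\frac12$, we use $2(1-\theta)\tau^2\ge\rho^2$, which follows from $\theta\le\theta_1(\tau)$. The second expression then gives

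$$G(x,1)\le\rho^2y\Big(\frac1\tau-2\Big)-\kappa y^2\le0.$$

If $y\le\tau\le\frac12$, we use $\theta\le\rho\le\tau$ and obtain

$$G(x,1)\le\tau^2(1-y)^2-y^2-2(1-\tau)\tau(\tau-y)=-(1-2\tau)(\tau-y)^2-\tau(2-\tau)y^2\le0.\qquad\square$$

To define the storage functions, let

$$B(x,\lambda)=\kappa x^2-\omega\varphi(x,0)+\tfrac12\lambda^2-2x\lambda,$$

and observe that

$$\theta^{-1}G(x,\lambda)=\omega\varphi(0,\lambda)-\tfrac12\lambda^2-B(x,\lambda). \tag{3.4}$$

With $\hat\lambda=\max(|\lambda|,1)$ we set

$$U(x)=\frac\kappa2\min(x^2,1),\qquad W(\lambda)=\begin{cases}B(1,\hat\lambda)=\kappa+\omega\kappa(c-1)^2+\frac12\hat\lambda^2-2\hat\lambda,&i\in\bar{\mathcal I},\\[1mm]-\omega(\hat\lambda-a)^2-\frac12\hat\lambda^2,&i\in\bar{\mathcal A}.\end{cases}$$

Let $\bar V_i=\kappa/2$ for $i\in\bar{\mathcal I}$ and $\bar V_i=W(1)$ for $i\in\bar{\mathcal A}$. For $n\ge1$ define

$$V_i^n=\begin{cases}U(x_i^n)-\bar V_i,&i\in\mathcal I^{n-1},\\ W(\lambda_i^n)-\bar V_i,&i\in\mathcal A^{n-1}.\end{cases}$$

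**Lemma 3.2.** *For all $i$ and all $n\ge1$,*

$$\Delta_i^n:=\omega\varphi(x_i^n,\lambda_i^n)-\frac\kappa2(x_i^{n+1}-x_i^n)^2-\frac12(\lambda_i^{n+1}-\lambda_i^n)^2+2x_i^n\lambda_i^{n+1}\le V_i^n-V_i^{n+1}.$$

*Proof.* We first verify three properties of $W$:

$$W(\lambda)\ge\omega\varphi(0,\lambda)-\tfrac12\lambda^2\qquad\text{for }\lambda\ge1, \tag{3.5}$$

$$W(\lambda)\le B(x,\lambda)\qquad\text{for }0\le x\le1,\ \lambda\ge0, \tag{3.6}$$

$$W(\lambda)\le W(1)+\tfrac12(\hat\lambda-1)^2\qquad\text{for all }\lambda. \tag{3.7}$$

Note that $B(x,\cdot)$ is nonincreasing on $[0,1]$ when $x\ge\frac12$.

Let $i\in\bar{\mathcal I}$. Then (3.5) follows from (3.4) and Lemma 3.1. Since $(1-\theta)c\ge(1-s)c\ge1$, we have

$$\partial_xB=\frac{2\kappa}{\theta}\big(x-(1-\theta)c\big)-2\lambda\le0$$

in the range of (3.6). Hence $B(x,\lambda)\ge B(1,\lambda)\ge B(1,\hat\lambda)$, which is (3.6). The identity $W(\lambda)-W(1)=\frac12(\hat\lambda-1)^2-(\hat\lambda-1)$ gives (3.7).

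Let $i\in\bar{\mathcal A}$. Then (3.5) is an equality, and (3.7) holds because $W\le W(1)$. For $\lambda\ge1$, (3.6) follows from (3.4) and Lemma 3.1. For $\lambda<1$ and $x\ge\frac12$ we have $B(x,\lambda)\ge B(x,1)\ge W(1)=W(\lambda)$. For $\lambda<1$ and $x<\frac12$ we use $\varphi(x,0)\le\rho^2\le(1-a)^2$ and $\frac12\lambda^2-2x\lambda\ge-\frac12$ to get $B(x,\lambda)\ge W(1)$ again.

Now write $x,\lambda,x',\lambda'$ for $x_i^n,\lambda_i^n,x_i^{n+1},\lambda_i^{n+1}$. Since $x\lambda=0$ and $\bar z_i\ge0$, replacing these four numbers by their absolute values does not decrease $\Delta^n_i$. The functions $U$ and $W$ are even, so we may assume that all four are nonnegative. There are four cases.

(i) If $i\in\mathcal I^{n-1}\cap\mathcal I^n$, then $\lambda=\lambda'=0$ and $x>1$. By (3.3), $\Delta_i^n\le0\le U(x)-U(x')$.

(ii) If $i\in\mathcal I^{n-1}\cap\mathcal A^n$, then $\lambda=x'=0$ and $x\le1$. By (3.6), $\Delta_i^n=U(x)-B(x,\lambda')\le U(x)-W(\lambda')$.

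(iii) If $i\in\mathcal A^{n-1}\cap\mathcal A^n$, then $x=x'=0$ and $\lambda\le1$. By (3.3) and (3.7), $\Delta_i^n\le-\frac12(\hat\lambda'-1)^2\le W(\lambda)-W(\lambda')$.

(iv) If $i\in\mathcal A^{n-1}\cap\mathcal I^n$, then $x=\lambda'=0$ and $\lambda>1$. By (3.5), $\Delta_i^n=\omega\varphi(0,\lambda)-\frac12\lambda^2-\frac\kappa2x'^2\le W(\lambda)-U(x')$. □

*Proof of Theorem 3.1.* Global optimality and uniqueness follow from Theorem 2.1. Below, all constants depend only on $\rho,s,t$. Put $\sigma=\min(s,t)$, and let $d^n=\lambda^n-\bar\lambda=-Qe^n$ for $n\ge1$.

*Step 1: a priori bounds.* Let $u_i^n=\bar\lambda_i$ on $\mathcal I^n$ and $u_i^n=-\bar x_i$ on $\mathcal A^n$. Then $e^{n+1}=w^{n+1}+u^n$ on $\mathcal I^n$ and $e^{n+1}=u^n$ on $\mathcal A^n$. Hence $(1-\rho)|e^{n+1}|_2\le|u^n|_2$. An entry $u_i^n$ can be nonzero only if $i$ belongs to exactly one of $\mathcal I^n$ and $\bar{\mathcal I}$, and for such $i$ condition (1.3) gives $|w_i^n|\ge\sigma\max(1,|u_i^n|)$. Therefore

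$$(1-\rho)|e^{n+1}|_2\le\min\big(|\bar z|_2,\ \sigma^{-1}|w^n|_2\big),\qquad n\ge0, \tag{3.8}$$

and $\mathcal I^n=\bar{\mathcal I}$ whenever $|w^n|_2<\sigma$.

*Step 2: the functional and its size.* For $n\ge1$ set

$$h^n=(\bar\lambda,x^n)-(\bar x,\lambda^n),\qquad\mathcal V^n=\sum_iV_i^n-h^n.$$

By complementarity, the $i$-th term of $h^n$ has absolute value $|e_i^nd_i^n|$. Moreover,

$$|V_i^n|\le C\big(|e_i^n|^2+|d_i^n|^2+|w_i^{n-1}|^2\big),$$

as the following cases show.

- On $\bar{\mathcal I}\cap\mathcal I^{n-1}$ we have $V_i^n=0$ unless $|x_i^n|<1$, and then $|V_i^n|\le\frac12$ and $|e_i^n|\ge s$.
- On $\bar{\mathcal I}\cap\mathcal A^{n-1}$ we have $|V_i^n|\le C(c^2+|\lambda_i^n|^2)$, with $c=|e_i^n|$ and $\lambda_i^n=d_i^n$.
- On $\bar{\mathcal A}\cap\mathcal A^{n-1}$ we have $V_i^n=0$ unless $|\lambda_i^n|>1$, and then $|V_i^n|\le C|\lambda_i^n|^2$ and $|d_i^n|\ge t|\lambda_i^n|$.
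- On $\bar{\mathcal A}\cap\mathcal I^{n-1}$ we have $|V_i^n|\le C$ and $|w_i^{n-1}|\ge t$.

The series thus converges absolutely. From $|d^n|_2\le2|e^n|_2$ and (3.8) we obtain

$$|\mathcal V^n|\le C_1|w^{n-1}|_2^2,\qquad n\ge1. \tag{3.9}$$

*Step 3: descent.* Self-adjointness of $Q$ gives $(e^n,d^{n+1})=(e^{n+1},d^n)$, that is,

$$(x^{n+1},\lambda^n)-(x^n,\lambda^{n+1})=h^{n+1}-h^n.$$

Together with $(x^n,\lambda^n)=(x^{n+1},\lambda^{n+1})=0$ this yields

$$\sum_i\Delta_i^n+h^{n+1}-h^n=\omega\big(\rho^2|e^n|_2^2-|w^n|_2^2\big)+\frac12\big(\rho^2|x^{n+1}-x^n|_2^2-|z^{n+1}-z^n|_2^2\big).$$

The last term is nonnegative because $z^{n+1}-z^n=E(x^{n+1}-x^n)$. By Lemma 3.2 and (3.2),

$$\mathcal V^n-\mathcal V^{n+1}\ge\omega\varepsilon|e^n|_2^2\ge\omega\varepsilon|w^n|_2^2,\qquad n\ge1. \tag{3.10}$$

*Step 4: conclusion.* By (3.8) and (3.9) the sequence $\mathcal V^n$ is bounded. Then (3.10) gives $w^n\to0$, and (3.9) gives $\mathcal V^n\to0$. Being nonincreasing, $\mathcal V^n$ is nonnegative. Combining (3.9) and (3.10) once more, we find $\mathcal V^{n+1}\le q\mathcal V^n$ with $q=C_1/(C_1+\omega\varepsilon)<1$. Hence

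$$\omega\varepsilon|w^n|_2^2\le\mathcal V^n\le C_1q^{n-1}|w^0|_2^2.$$

So $|w^n|_2<\sigma$ after at most $C\log(2+|w^0|_2)$ steps, and Step 1 completes the proof. □

### 3.2 Sharpness

**Theorem 3.2.** *Let $p=0$ and $\rho,s,t\in(0,1)$. Assume one of the following:*

*(a) $s<\rho$;  (b) $t<\rho$;  (c) $s,t\ge\rho$ and $\theta_0(s)>\theta_1(t)$.*

*Then there is a finite dimensional problem (1.1) with $\Lambda=I$ and $\|E\|_2<\rho$, and a solution $(\bar x,\bar\lambda)$ of (2.2) satisfying (1.3), such that the method started at $x^0=(A^*A)^{-1}A^*b$, $\lambda^0=0$ never reaches $\bar x$. In case (c) it enters a cycle of length two, although (2.2) has no other solution.*

*Proof.* Take $2\beta=1$ and $c=1/(1-s)$. We prescribe $E,\bar x,\bar\lambda$ and always set $f=Q\bar x+\bar\lambda$.

*Step 1: failure from some set $\mathcal I^0=\mathcal K$.* In this step the diagonal of $E$ may be nonzero. Let $X=\begin{pmatrix}0&1\\1&0\end{pmatrix}$.

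In case (a) take $E=sX$, $\bar x=(c,c)$ and $\bar\lambda=0$. Then $f=(1,1)$, and $\mathcal K=\emptyset$ reproduces itself. In case (b) take $E=\rho'X$ with $t<\rho'<\rho$, $\bar x=0$ and $\bar\lambda=(1-t,1-t)$. The set $\mathcal K=\{1,2\}$ gives $x_1=x_2=\frac{1-t}{1-\rho'}>1$ and reproduces itself.

In case (c) let $\theta=\theta_1(t)$, so that $\frac12\le\theta<\theta_0(s)\le\rho\le s$. We use $N_1+N_2$ pairs of coordinates and a small parameter $\eta>0$. The table defines the solution and one further state $(x,\lambda)$.

| number of pairs | $(\bar x_i,\bar\lambda_i)$, both members | $(x_i,\lambda_i)$, first member | $(x_i,\lambda_i)$, second member |
|---|---|---|---|
| $N_1$ | $(c,0)$ | $(1,0)$ | $(0,\ 1+(1-\theta)(c-1))$ |
| $N_2$ | $(0,1-t)$ | $(1,0)$ | $(0,\ 1+\eta)$ |

Let $S$ exchange the members of every pair. Put $e=x-\bar x$, $w=x+\lambda-\bar z$, $e_\pm=e\pm Se$ and $w_\pm=w\pm Sw$. For $\eta=0$ we compute

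$$\rho^2|e_\pm|_2^2-|w_\pm|_2^2=2(N_1\alpha_\pm+N_2\gamma_\pm), \tag{3.11}$$

where

$$\alpha_\pm=c^2\big(\rho^2(1\pm s)^2-(1\pm\theta)^2s^2\big),\qquad\gamma_+=\rho^2-4t^2,\qquad\gamma_-=\rho^2.$$

The choice of $\theta$ gives $(1-\theta)\gamma_++(1+\theta)\gamma_-=0$, and $\theta<\theta_0(s)$ gives

$$(1-\theta)\alpha_++(1+\theta)\alpha_-=2c^2\big[(\theta s-\rho^2)^2-(1-\rho^2)(s^2-\rho^2)\big]>0.$$

Also $\alpha_-<0$, since $(1-\theta)s>(1-s)\rho$. At $\nu=-\alpha_-/\gamma_->0$ we therefore have $\alpha_-+\nu\gamma_-=0$ and $\alpha_++\nu\gamma_+>0$. If $N_2/N_1$ is slightly larger than $\nu$, both expressions (3.11) are positive. Thus $|w_\pm|_2<\rho|e_\pm|_2$, and this persists for small $\eta>0$.

The vectors $e_\pm,w_\pm$ lie in the eigenspace of $S$ for the eigenvalue $\pm1$. On each of these two orthogonal spaces let $E$ be a multiple of a symmetric orthogonal map, chosen so that $Ee_\pm=w_\pm$. Then $E$ is symmetric, $\|E\|_2<\rho$, $Ee=w$ and $ESe=Sw$. Hence both $(x,\lambda)$ and $(Sx,S\lambda)$ satisfy the linear equation in (3.1).

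The set $\mathcal K$ of first members therefore produces the iterate $(x,\lambda)$. The next inactive set consists of the second members. It produces $(Sx,S\lambda)$, which leads back to $\mathcal K$.

*Step 2: zero diagonal.* Let $D$ be the diagonal part of $E$. We duplicate all vectors and the set $\mathcal K$, and replace $E$ by

$$\frac12\begin{pmatrix}E-D&E+D\\E+D&E-D\end{pmatrix}.$$

This matrix has zero diagonal. It acts as $E$ on vectors $(v,v)$ and as $-D$ on vectors $(v,-v)$, so its norm is $\|E\|_2$. By unique solvability of (3.1), the iterates are duplicated as well.

*Step 3: the initialization.* Let $y_i=2$ on $\mathcal K$ and $y_i=0$ elsewhere. Put $a=1-t$ and $v=a^{-1}(Q(y-\bar x)-\bar\lambda)$. We append $N$ coordinates with $(\bar x_j,\bar\lambda_j)=(0,a)$ and take

$$E_N=\begin{pmatrix}E&\frac1Nv\mathbf 1^T\\ \frac1N\mathbf 1v^T&0\end{pmatrix}.$$

Its diagonal is zero, and $\|E_N\|_2\le\|E\|_2+|v|_2/\sqrt N<\rho$ for large $N$. The error of the prescribed starting point has the form $(e,\zeta\mathbf 1)$, where

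$$Qe-\zeta v=\bar\lambda,\qquad\zeta-\tfrac1N(v,e)=a.$$

As $N\to\infty$ this system tends to a nonsingular one with solution $(y-\bar x,a)$. Since $0<a<1$, we get $\mathcal I^0=\mathcal K$ for large $N$.

As long as the new coordinates are active, the old ones follow the iteration of Step 2, whose errors $e^n$ take at most two values. The new coordinates then have $z_j^n=a+(v,e^n)/N\in(-1,1)$ for large $N$, so they remain active forever.

Finally choose $A=(I-E_N)^{1/2}$ and $b=A^{-1}f$. In case (c), uniqueness follows from Theorem 2.1, because $\|E_N\|_2<\min(s,t)$. □

**Corollary 3.1.** *Let $p=0$ and $\rho,s,t\in(0,1)$, and consider all problems with $\|E\|_2\le\rho$ which have a solution satisfying (1.3).*

*(a) The conditions $s,t>\rho$ guarantee convergence to this solution from every starting point if and only if $\rho\le\frac12$.*

*(b) Some pair $s,t$ gives this guarantee if and only if $\rho^2<\frac45$.*

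*(c) The symmetric margin $\delta\in(0,1)$ of [IK] gives this guarantee if $\delta>\frac\rho{1-\rho}$, and does not if $\delta<\frac\rho{1-\rho}$.*

*Proof.* If $\rho\le\frac12$ and $s,t>\rho$, then $\theta_0(s)<\rho\le\frac12<\theta_1(t)$. If $\rho>\frac12$, then $\theta_0(s)>\theta_1(t)$ for $s,t$ close to $\rho$. This proves (a). Part (b) follows from strict monotonicity, since $\theta_0(1)=2\rho^2-1$ and $\theta_1(1)=1-\rho^2/2$. In (c) we have $s=\delta/(1+\delta)<\frac12$ and $t=\delta>s$, and $s-\rho$ has the sign of $\delta-\frac\rho{1-\rho}$. □

### 3.3 Convergence: Case $0\le p<1$

Under diagonal dominance, the margin of Theorem 2.1 suffices for every $p$. Under a spectral bound we obtain convergence with a larger margin. Let $\xi=\inf_i\xi_i>0$.

**Theorem 3.3.** *Let $0\le p<1$ and $\rho>0$, and let $(\bar x,\bar\lambda)$ solve (2.2) with margin $\sigma\le1-\frac p2$. The following statements hold for every initialization.*

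*(a) If $\|E\|_\infty\le\rho<\sigma$, then $x^{n+1}=\bar x$ whenever $(\rho/\sigma)^n|w^0|_\infty<\sigma\xi$.*

*(b) If $\|E\|_2\le\rho$ and $\rho^2(\sigma^{-2}+L_p^2)<1$, then $q=\dfrac{\rho^2}{\sigma^2(1-L_p^2\rho^2)}<1$, and $x^{n+1}=\bar x$ whenever $q^n|w^0|_2^2<\sigma^2\xi^2$.*

*In both cases $\bar x$ is the unique global minimizer.*

*Proof.* Since $E$ is self-adjoint, $\|E\|_2\le\|E\|_\infty$. In both cases, therefore, $\|E\|_2\le\rho<\sigma$. The iteration is well defined and Theorem 2.1 applies.

Let $m_i^n=\xi_i$ on $\mathcal I^n\cap\bar{\mathcal A}$, $m_i^n=|\bar x_i|$ on $\mathcal A^n\cap\bar{\mathcal I}$, and $m_i^n=0$ elsewhere. By (2.3), $\sigma m_i^n\le|w_i^n|$. Each nonzero entry of $m^n$ is at least $\xi$, and $m^n=0$ means $\mathcal I^n=\bar{\mathcal I}$. Since $x_i^{n+1}=R_i(z_i^{n+1})$ on $\mathcal I^n$, we have the following estimates.

- On $\mathcal A^n$: $|e_i^{n+1}|=m_i^n$.
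- On $\mathcal I^n\cap\bar{\mathcal I}$: $|e_i^{n+1}|\le L_p|w_i^{n+1}|$.
- On $\mathcal I^n\cap\bar{\mathcal A}\cap\mathcal I^{n+1}$: $\sigma|e_i^{n+1}|\le|w_i^{n+1}|$ by Lemma 2.1, and $m_i^{n+1}=m_i^n$.
- On $\mathcal I^n\cap\bar{\mathcal A}\cap\mathcal A^{n+1}$: $|e_i^{n+1}|\le\xi_i=m_i^n$.

In case (a) these estimates and $\sigma L_p\le1$ give

$$|w^{n+1}|_\infty\le\rho|e^{n+1}|_\infty\le\frac\rho\sigma\max\big(|w^n|_\infty,|w^{n+1}|_\infty\big).$$

Hence $|w^{n+1}|_\infty\le\frac\rho\sigma|w^n|_\infty$, and $m^n=0$ under the stated condition on $n$.

In case (b) put $M=\sigma^{-2}+L_p^2$. On each of the four sets,

$$|e_i^{n+1}|^2+|m_i^{n+1}|^2\le|m_i^n|^2+M|w_i^{n+1}|^2.$$

Summation gives $|m^{n+1}|_2^2+(1-M\rho^2)|e^{n+1}|_2^2\le|m^n|_2^2$. Since $\sigma|m^{n+1}|_2\le\rho|e^{n+1}|_2$, it follows that $|m^{n+1}|_2^2\le q|m^n|_2^2$. The claim now follows from $\sigma|m^0|_2\le|w^0|_2$. □

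**Remark 3.1.** Part (b) requires $\sigma>\rho(1-L_p^2\rho^2)^{-1/2}=\rho+O(\rho^3)$, while Example 4.1 shows that $\sigma=\rho$ is not enough. For $p=0$ the gap is closed by Theorems 3.1 and 3.2. For $p>0$ we have not determined the exact margin under a spectral bound alone.

## 4 Examples

### 4.1 The margin for general $p$

Let $0\le p<1$ and $0<\sigma<1-\frac p2$. In $\mathbb R^2$ take $E=\sigma X$, with $X$ as in Section 3.2, and $\beta_1=\beta_2$. Write $\xi,\mu,g$ for the common values of $\xi_i,\mu_i,g_i$, and let $f=(\mu,\mu)$.

By the intermediate value theorem there is $c>\xi$ with $c+g(c)=\mu+\sigma c$. Then $\bar x=(c,c)$ solves (2.2) with margin $\sigma$. The pair $(x,\lambda)=(0,f)$ also solves (2.2), and it is a fixed point of the method. It is not a global minimizer, because $J(\xi,\xi)=-\sigma\xi^2<0=J(0)$. Hence the condition $\rho<\sigma$ in Theorems 2.1 and 3.3(a) cannot be weakened to $\rho\le\sigma$.

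### 4.2 The number of steps

Let $p=0$ and $2\beta=1$. Let $E$ be the $N\times N$ matrix with entries $\rho/2$ next to the diagonal and zeros elsewhere, so that $\|E\|_2\le\|E\|_\infty\le\rho$. Take $f=(F,0,\dots,0)$ with $F=(2/\rho)^{N-1}/(1-s)$.

The vector $\bar x=\sum_{k\ge0}E^kf$ satisfies $\bar x_i\ge F(\rho/2)^{i-1}\ge1/(1-s)$, so (1.3) holds with $\bar\lambda=0$. Starting from $z^0=0$, induction gives $\mathcal I^n\subset\{1,\dots,n\}$. More than $N$ steps are therefore needed, while $|z^0-\bar z|_2\le F/(1-\rho)$ has logarithm $O(N)$. The logarithmic order in Theorem 3.1 cannot be improved.

### 4.3 Absence of diagonal dominance

Let $H$ be a Hadamard matrix of order $N$ and

$$E=\frac{\rho}{\sqrt N}\begin{pmatrix}0&H\\H^T&0\end{pmatrix}.$$

Then $\|E\|_2=\rho$, whereas $\|E\|_\infty=\rho\sqrt N$. Diagonal dominance fails for $N\ge\rho^{-2}$. For data satisfying (1.3) and (1.4), Theorem 3.1 applies with a constant independent of $N$.
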